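# On the global convergence of LOPCG and truncated Invert-Lanczos processes

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The Lanczos process cannot miss the smallest eigenvalue of a symmetric definite pencil unless its initial vector is orthogonal to the corresponding eigenvector. We prove that, in exact arithmetic, this property survives every truncation which keeps the current Ritz vector. The result covers the single-vector locally optimal preconditioned conjugate gradient method (LOPCG), its variants with more previous iterates, and restarted Davidson iterations for the smallest eigenvalue. It requires a preconditioner which is compatible with the wanted eigenvector, for instance no preconditioning or the exact inverse.

For the exact inverse the Rayleigh quotients satisfy $\rho(x_j)\le\lambda_1(\cos\varphi_1)^{-2/j}$, where $\varphi_1$ is the initial angle in the energy inner product. This estimate depends neither on the spectral gap nor on the mesh size nor on the truncation rule. For general, variable preconditioners convergence to $\lambda_1$ is proved if their relative error is at most $\frac15(1-\lambda_1/\lambda_2)^{1/2}\cos\varphi_1$. The proofs rest on a determinant which cannot decrease along the compatibly preconditioned iteration. Counterexamples show that the results fail for block iterations and for unrestricted preconditioners.

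KEY WORDS: Symmetric eigenvalue problem; LOPCG; Invert-Lanczos process; Davidson method; global convergence; misconvergence.

## 1. Introduction

Let $A$ and $M$ be symmetric positive definite $n$-by-$n$ matrices. We want to compute the smallest eigenvalue of
$$Ax=\lambda Mx$$
by minimizing the Rayleigh quotient $\rho(x)=(x,Ax)/(x,Mx)$. Knyazev's LOPCG method [8] takes for $x_{j+1}$ a minimizer of $\rho$ in
$$\operatorname{span}\{x_{j-1},\,x_j,\,B^{-1}(Ax_j-\rho(x_j)Mx_j)\},$$
where $B^{-1}$ is a preconditioner.

Neymeyr [12] places LOPCG in a hierarchy of $(k)$-schemes, which work with $k-1$ iterates and one preconditioned residual. He shows that for $B=A$ these are truncated Invert-Lanczos processes. As long as nothing has been discarded, they obey estimates of Kaniel–Paige–Saad type, which hold for every initial vector that is not orthogonal to the wanted eigenvector. These estimates end with the first truncation. The subject of this paper is what remains of them afterwards.

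### 1.1. Convergence to the right eigenvalue

Every eigenvector is a stationary point of $\rho$. The sharp estimates for preconditioned inverse iteration and steepest descent [9, 13] also apply to LOPCG. They drive a Rayleigh quotient in $[\lambda_i,\lambda_{i+1})$ towards $\lambda_i$, but not below it. They therefore guarantee convergence to $\lambda_1$ only under the assumption $\rho(x_1)<\lambda_2$. The rates for locally optimal methods in [14, 16] and for the accelerated method in [15] are local as well. For arbitrary initial vectors the theorems of Crouzeix, Philippe and Sadkane [6] on Davidson's method and of Benner and Liang [4] on locally optimal iterations give convergence to *some* eigenvalue.

More is known in three situations.

- For steepest descent without preconditioning [7, 10] and for restarted Lanczos with exact shifts [1, 17], the iterate is obtained by polynomial filters whose zeros are unwanted Ritz values. Such filters cannot remove the wanted component.
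- For the power method and the untruncated Lanczos process, Kuczyński and Woźniakowski [11] prove gap-free estimates from a random start.
- For a variant of preconditioned inverse iteration, Alimisis, Kressner, Shao and Vandereycken [2] replace $\rho(x_1)<\lambda_2$ by a condition on the initial angle.

None of these arguments admits a truncation that keeps previous iterates, because the zeros of the filter are then no longer Ritz values. We know of no earlier proof that LOPCG converges to $\lambda_1$ from all non-orthogonal initial vectors, or even from almost all, not even without preconditioning.

### 1.2. Simplifications

The eigenvalues are $\lambda_1<\lambda_2\le\dots\le\lambda_n$, with eigenvectors $e_1,\dots,e_n$. Thus $\lambda_1$ is simple; see, however, Remark 4.4. All computations are exact. If an iterate is an eigenvector, the iteration stops and the sequence is continued as a constant. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

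### 1.3. Preconditioning

All preconditioners are symmetric positive definite. We consider two classes.

We call a fixed $B$ *compatible* if $e_1$ maximizes $(x,Mx)/(x,Bx)$. The scaling of $B$ does not affect the iterations considered below, so we may then assume
$$M\le B,\qquad Be_1=Me_1. \tag{1}$$
Examples are:

- $B=M$, which is the unpreconditioned iteration if $M=I$;
- $B=A$, and more generally $B=A-\sigma M$ with $\sigma<\lambda_1$;
- $B^{-1}=f(M^{-1}A)M^{-1}$ with $0<f(\lambda_i)\le f(\lambda_1)$ for all $i$, which includes any number of Richardson steps with a step length of at most $1/\lambda_n$.

No bound on the condition number of $B^{-1}A$ is imposed.

The second class is the usual one. The preconditioner may change in every step and satisfies
$$\|I-B_j^{-1}A\|_A\le\gamma_j<1. \tag{2}$$

### 1.4. Overview and aim

Our aim is a global convergence theory which does not depend on what is discarded. Let $\varphi_j\in[0,\pi/2]$ be the angle between $x_j$ and $e_1$ in the $B$-inner product, and assume $\varphi_1<\pi/2$.

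For a compatible preconditioner we prove that $\varphi_j\le\varphi_1$ for all $j$ and that $\rho(x_j)\to\lambda_1$, with an explicit gap-free rate (Theorem 4.1). For $B=A$ the result implies
$$\prod_{j=1}^{\infty}\frac{\rho(x_j)}{\lambda_1}\le\frac1{\cos^2\varphi_1}. \tag{3}$$
Theorem 5.1 extends global convergence to preconditioners of the class (2) with sufficiently small $\gamma_j$. These can be realized by several steps of a linear solver.

Section 2 defines the iterations. Section 3 introduces the determinant on which all estimates rest. Sections 4 and 5 contain the convergence theorems, and Section 6 shows where they end.

## 2. A class of truncated iterations

**Algorithm 1.** *Input:* $x_1\ne0$. Set $U_1=\operatorname{span}\{x_1\}$. For $j=1,2,\dots$, as long as $r_j=Ax_j-\rho(x_j)Mx_j\neq0$, do:

1. *Expansion.* Set $V_j=U_j+\operatorname{span}\{B_j^{-1}r_j\}$.
2. *Extraction.* Let $x_{j+1}$ minimize $\rho$ in $V_j$.
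3. *Truncation.* Choose any subspace $U_{j+1}$ with $x_{j+1}\in U_{j+1}\subseteq V_j$.

The choice in step 3 may depend on $j$ and on the data in any way. Table I lists some instances.

**Table I.** Truncation rules in Algorithm 1.

| $U_{j+1}$ | Eigensolver |
|---|---|
| $\operatorname{span}\{x_{j+1}\}$ | Preconditioned steepest descent |
| $\operatorname{span}\{x_j,x_{j+1}\}$ | LOPCG |
| Span of the last $k-1$ iterates | $(k)$-scheme; INVIT$(k)$ if $B=A$ [12] |
| $V_j$, periodically reduced to some Ritz vectors and previous iterates | Restarted generalized Davidson, GD$+k$ [18] |
| $V_j$ | Davidson; Invert-Lanczos if $B=A$ |

The Rayleigh quotients do not increase. Since $x_j$ minimizes $\rho$ in $U_j$,
$$r_j\perp U_j. \tag{4}$$

The final phase is covered by a known result. The space $V_j$ contains $x_j-B_j^{-1}r_j$. Hence, by [9, Theorem 1], condition (2) and $\rho(x_j)<\lambda_2$ imply
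$$\frac{\rho(x_{j+1})-\lambda_1}{\lambda_2-\rho(x_{j+1})}\le\Big(\gamma_j+(1-\gamma_j)\frac{\lambda_1}{\lambda_2}\Big)^2\,\frac{\rho(x_j)-\lambda_1}{\lambda_2-\rho(x_j)}. \tag{5}$$
Every fixed preconditioner satisfies (2) after scaling. The task is thus to get below $\lambda_2$.

## 3. A monotone determinant

In this section $B$ satisfies (1). After a change of basis we have $B=I$, so that $0<M\le I$ and $Me=e$ for the unit eigenvector $e=e_1$. Positive definiteness of $A$ is not used here or in Section 4.1.

### 3.1. The quadratic form

Let $E=e^\perp$ and, for $\varepsilon\ge0$,
$$H=A-\lambda_1M,\qquad N=I-M,\qquad K_\varepsilon=H+\varepsilon N .$$
These matrices are positive semidefinite and annihilate $e$. The matrix $K_\varepsilon$ is positive definite on $E$, and $K_\varepsilon^{-1}$ denotes its inverse there.

With a unit vector $x$ we associate
$$\varepsilon=\rho(x)-\lambda_1,\qquad y=(e,x),\qquad r=Ax-\rho(x)Mx .$$
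Then
$$r=K_\varepsilon x-\varepsilon x,\qquad (x,r)=0,\qquad (x,K_\varepsilon x)=\varepsilon,\qquad (e,r)=-\varepsilon y. \tag{6}$$

On $E$ we define the symmetric bilinear form
$$q_\varepsilon(v,w)=(v,w)-\varepsilon\,(v,K_\varepsilon^{-1}w).$$
For $M=I$ and $v=Hz$ one has $q_\varepsilon(v,v)=((A-\lambda_1I)z,(A-\rho(x)I)z)$. This is the form behind the classical Temple–Lehmann bounds and harmonic Ritz values; see [3]. We use it only for the analysis, so it does not matter that $\lambda_1$ is unknown.

For all $v\in E$,
$$q_\varepsilon(v,K_\varepsilon x)=(v,r),\qquad q_\varepsilon(v,v)\le\|v\|^2-(v,x)^2. \tag{7}$$
The identity follows from $K_\varepsilon^{-1}K_\varepsilon x=x-ye$ and (6). The inequality follows from the Cauchy–Schwarz inequality, which gives
$$(v,x)^2\le(v,K_\varepsilon^{-1}v)(x,K_\varepsilon x)=\varepsilon\,(v,K_\varepsilon^{-1}v).$$

We call a pair $(U,\varepsilon)$ *definite* if the subspace $U$ is not contained in $E$ and $q_\varepsilon$ is positive definite on $U\cap E$. For such a pair let
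$$J(U,\varepsilon)=\|\Pi_Ue\|^2\,\det\big(q_\varepsilon|_{U\cap E}\big)>0. \tag{8}$$
Here $\Pi_U$ is the orthogonal projector onto $U$. Determinants are taken in orthonormal bases, and the determinant on the zero space is $1$.

Formula (8) involves the iterate only through its Rayleigh quotient. The next lemma gives a second formula, which exhibits the component $y$.

**Lemma 3.1.** *Let $x$ be a unit vector, with $\varepsilon,y,r$ as above.*

*(a) Assume $y\ne0$. Put $\Phi u=u-\frac{(e,u)}{y}x\in E$, and define a symmetric operator $P_x$ on $x^\perp$ by $(u,P_xu')=q_\varepsilon(\Phi u,\Phi u')$. Then*
$$P_x\le I,\qquad P_xr=r. \tag{9}$$
*Let $x\in U$ and $W=U\cap x^\perp$. The pair $(U,\varepsilon)$ is definite if and only if the compression $P_x|_W$ is positive definite, and then*
$$J(U,\varepsilon)=y^2\det(P_x|_W). \tag{10}$$

*(b) If $x\in U$ and $(U,\varepsilon)$ is definite, then $y^2\ge J(U,\varepsilon)>0$.*

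**Proof.** For $u\perp x$, (7) gives
$$(u,P_xu)\le\|\Phi u\|^2-(\Phi u,x)^2=\|u\|^2 .$$
By (6) we have $\Phi r=r+\varepsilon x=K_\varepsilon x$. Hence $(u,P_xr)=(\Phi u,r)=(u,r)$ by (7). This proves (9).

The map $\Phi$ is a bijection from $W$ onto $U\cap E$, which proves the criterion for definiteness. Further,
$$(\Phi u,\Phi u')=(u,u')+\frac{(e,u)(e,u')}{y^2}.$$
The image of an orthonormal basis of $W$ therefore has the Gram determinant
$$1+\frac{\|\Pi_We\|^2}{y^2}=\frac{\|\Pi_Ue\|^2}{y^2}.$$
Multiplication by $\det(q_\varepsilon|_{U\cap E})$ gives $\det(P_x|_W)$. This proves (10).

For (b), suppose first that $y=0$. Then $x\in U\cap E$, and $q_\varepsilon(x,x)\le0$ by (7). This contradicts definiteness, so $y\neq0$. All eigenvalues of $P_x|_W$ lie in $(0,1]$, and (10) gives the claim. □

### 3.2. The three steps of the iteration

Truncation and expansion leave $x$ fixed, and we treat them with (10).

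**Lemma 3.2.** *Let $x\in U$ be a unit vector, let $\varepsilon=\rho(x)-\lambda_1$, and let $(U,\varepsilon)$ be definite.*

*(a) If $x\in U'\subseteq U$, then $(U',\varepsilon)$ is definite and $J(U',\varepsilon)\ge J(U,\varepsilon)$.*

*(b) If $0\ne r\perp U$ and $V=U+\operatorname{span}\{r\}$, then $(V,\varepsilon)$ is definite and $J(V,\varepsilon)=J(U,\varepsilon)$.*

**Proof.** (a) Extend an orthonormal basis of $U'\cap x^\perp$ to one of $U\cap x^\perp$. The matrix of $P_x$ in this basis is positive definite and at most $I$. The same then holds for the Schur complement of its leading block. So the determinant of the leading block is at least that of the whole matrix.

(b) By (9), the compression of $P_x$ to $V\cap x^\perp=W\oplus\operatorname{span}\{r\}$ is $\operatorname{diag}(P_x|_W,1)$. □

Extraction leaves the subspace fixed, and we treat it with (8).

**Lemma 3.3.** *Let $(V,\varepsilon)$ be definite and $0\le\varepsilon'\le\varepsilon$. Then $(V,\varepsilon')$ is definite, $J(V,\varepsilon')\ge J(V,\varepsilon)$, and*
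$$\frac{J(V,\varepsilon')}{J(V,\varepsilon)}\ge\frac{q_{\varepsilon'}(v,v)}{q_\varepsilon(v,v)}\qquad\text{for all }0\neq v\in V\cap E. \tag{11}$$
*If $V$ contains a unit vector $x$ with $\rho(x)=\lambda_1+\varepsilon$ and also its residual $r\ne0$, then*
$$\frac{J(V,\varepsilon')}{J(V,\varepsilon)}\ge1+\frac{(\varepsilon-\varepsilon')\,\varepsilon\,(x,Mx)}{\|r\|^2}. \tag{12}$$

**Proof.** On $E$ the operator $\varepsilon K_\varepsilon^{-1}=(H/\varepsilon+N)^{-1}$ increases with $\varepsilon$, and it tends to zero as $\varepsilon\to0$. So $q_{\varepsilon'}\ge q_\varepsilon$. All eigenvalues of $q_{\varepsilon'}$ relative to $q_\varepsilon$ on $V\cap E$ are therefore at least $1$. Their product is the quotient of the two values of $J$, and it is at least the largest of them. This proves (11).

Now take $v=K_\varepsilon x=r+\varepsilon x\in V\cap E$. By (7) and (6), $q_\varepsilon(v,v)=\|r\|^2$. We claim that
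$$\varepsilon'(v,K_{\varepsilon'}^{-1}v)\le\varepsilon'(x,Hx)+\varepsilon^2(x,Nx). \tag{13}$$
For $\varepsilon'=0$ this is clear. Otherwise put $w=\varepsilon'K_{\varepsilon'}^{-1}v$. The left side of (13) is
$$(v,w)=(w,Hw)/\varepsilon'+(w,Nw).$$
It also equals $(Hx,w)+\varepsilon(Nx,w)$. By the Cauchy–Schwarz inequality,
$$(v,w)\le\big(\varepsilon'(x,Hx)+\varepsilon^2(x,Nx)\big)^{1/2}\,(v,w)^{1/2},$$
which proves (13).

On the other hand,
$$\varepsilon(v,K_\varepsilon^{-1}v)=\varepsilon(x,K_\varepsilon x)=\varepsilon(x,Hx)+\varepsilon^2(x,Nx).$$
Subtracting (13) gives
$$q_{\varepsilon'}(v,v)-q_\varepsilon(v,v)\ge(\varepsilon-\varepsilon')(x,Hx).$$
Since $(x,Hx)=\varepsilon(x,Mx)$, (12) follows from (11). □

## 4. Global convergence for compatible preconditioners

For compatible $B$ the condition $\varphi_1<\pi/2$ just means $(e_1,Mx_1)\ne0$. We abbreviate
$$\Lambda=\log\frac1{\cos^2\varphi_1}.$$

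### 4.1. The main estimate

**Theorem 4.1.** *Let $B_j=B$ satisfy (1), and let $(e_1,Mx_1)\neq0$. Let $L$ be the largest eigenvalue of $B^{-1}(A-\lambda_1M)$, and put $\varepsilon_j=\rho(x_j)-\lambda_1$. For every truncation rule, the iterates of Algorithm 1 satisfy*
$$\cos^2\varphi_{j+1}\ge\cos^2\varphi_1\prod_{i=1}^j\Big(1+\frac{\varepsilon_i}{2(L+\varepsilon_i)}\Big),\qquad j\ge1. \tag{14}$$
*If $B=M$, then $L=\lambda_n-\lambda_1$ and*
$$\cos^2\varphi_{j+1}\ge\cos^2\varphi_1\prod_{i=1}^j\Big(1-\frac{\varepsilon_i}{L}\Big)^{-1}. \tag{15}$$
*In particular $\varphi_j\le\varphi_1$, $\rho(x_j)\to\lambda_1$, and*
$$\rho(x_j)-\lambda_1\le\frac{5L\Lambda}{j}\quad\text{for }j\ge5\Lambda. \tag{16}$$
*For all $j$ one has the residual bound*
$$\rho(x_j)-\lambda_1\le\tan\varphi_1\,\frac{\|r_j\|_{B^{-1}}}{\|x_j\|_B}. \tag{17}$$

**Proof.** We take $B=I$ and $\|x_j\|=1$, and put $J_j=J(U_j,\varepsilon_j)$. The pair $(U_1,\varepsilon_1)$ is definite because $U_1\cap E=\{0\}$, and $J_1=\cos^2\varphi_1$.

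Suppose that $(U_j,\varepsilon_j)$ is definite. Write $x,r,\varepsilon$ for $x_j,r_j,\varepsilon_j$. Lemma 3.1(b) gives $\cos^2\varphi_j\ge J_j>0$. If $r=0$, then $\varepsilon=0$ by (6), and all further factors in (14) and (15) equal $1$.

Let $r\neq0$, and put $\varepsilon'=\varepsilon_{j+1}$, $\Delta=\varepsilon-\varepsilon'$ and $m=(x,Mx)$. We apply three results in turn:

- Lemma 3.2(b) to the expansion, which is allowed by (4);
- Lemma 3.3 to the extraction;
- Lemma 3.2(a), with the vector $x_{j+1}$, to the truncation.

They show that $(U_{j+1},\varepsilon_{j+1})$ is definite and that
$$J_{j+1}\ge J_j\Big(1+\varepsilon\,\frac{\Delta\,m}{\|r\|^2}\Big). \tag{18}$$

It remains to bound $\Delta$ from below. The matrix $G=H-\varepsilon'M$ is positive semidefinite on $V_j$, which contains $x$ and $r$. We have
$$(x,Gx)=\Delta m,\qquad (r,Gx)=\|r\|^2+\Delta(r,Mx),\qquad (r,Gr)\le L\|r\|^2 .$$
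Moreover $|(r,Mx)|\le\sqrt m\,\|r\|$, because $M\le I$. The Cauchy–Schwarz inequality for $G$ now gives
$$\|r\|\le\sqrt{\Delta m}\,\big(\sqrt L+\sqrt\Delta\big).$$
Hence $\Delta m/\|r\|^2\ge1/(2(L+\varepsilon))$. Together with (18) and Lemma 3.1(b), this proves (14).

Let $M=B=I$, so that $m=1$. Take any unit vector $u\in V_j$ orthogonal to $x$, and let $Z$ be the compression of $H$ to $\operatorname{span}\{x,u\}$. Then $\varepsilon'I\le Z\le LI$, so $(Z-\varepsilon'I)(LI-Z)\ge0$. Evaluating this at $x$ gives the variance bound of Bhatia and Davis [5],
$$(u,Hx)^2\le\Delta\,(L-\varepsilon). \tag{19}$$
For $u=r/\|r\|$ the left side is $\|r\|^2$. The factor in (18) is therefore at least $1+\varepsilon/(L-\varepsilon)$, which proves (15).

For (16), note that the product in (14) is at most $e^\Lambda$. The $\varepsilon_i$ do not increase, and $\log(1+t)\ge4t/5$ on $[0,1/2]$. So
$$\frac{\varepsilon_j}{L+\varepsilon_j}\le\frac{5\Lambda}{2j}.$$
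For $j\ge5\Lambda$ this implies first $\varepsilon_j\le L$ and then (16).

Finally, (6) and $r\perp x$ give $\varepsilon\cos\varphi_j=|(e,r)|\le\|r\|\sin\varphi_j$. With $\varphi_j\le\varphi_1$ this is (17). □

By (17), a small residual bounds the distance to the *smallest* eigenvalue. For a general vector it only bounds the distance to the spectrum.

**Remark 4.2.** Suppose that, between steps 1 and 2, $V_j$ is reduced to an arbitrary subspace containing $x_j$. Lemma 3.2 and the first part of Lemma 3.3 still give $J_{j+1}\ge J_j$. So $\varphi_j\le\varphi_1$ and (17) remain true.

This covers the nonlinear conjugate gradient methods which minimize $\rho$ exactly over $\operatorname{span}\{x_j,B^{-1}r_j+\beta_jp_j\}$, with $p_j\in\operatorname{span}\{x_{j-1},x_j\}$. Whatever the coefficients $\beta_j$ are, such a method with a compatible preconditioner cannot converge to a wrong eigenvector if $\varphi_1<\pi/2$.

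### 4.2. Truncated Invert-Lanczos processes

**Theorem 4.3.** *Let $B_j=A-\sigma M$ with a fixed $\sigma<\lambda_1$, and let $(e_1,Mx_1)\ne0$. For every truncation rule,*
$$\cos^2\varphi_{j+1}\ge\cos^2\varphi_1\prod_{i=1}^j\frac{\rho(x_i)-\sigma}{\lambda_1-\sigma}\cdot\frac{\lambda_n-\lambda_1}{\lambda_n-\rho(x_i)}. \tag{20}$$
*Equality holds if $x_1\in\operatorname{span}\{e_1,e_n\}$. For $B=A$, and hence for INVIT$(k)$ with any $k\ge2$, the estimate (3) holds, and*
$$\rho(x_j)\le\lambda_1(\cos\varphi_1)^{-2/j}. \tag{21}$$
*In particular $\rho(x_j)<\lambda_2$ for all $j>\Lambda/\log(\lambda_2/\lambda_1)$.*

**Proof.** Consider the pencil $(A-\lambda_1M,B)$. It has the same eigenvectors as $(A,M)$. Its Rayleigh quotient
$$\tilde\varepsilon=\frac{\rho-\lambda_1}{\rho-\sigma}$$
is an increasing function of $\rho$, and its residual is
$$(A-\lambda_1M)x-\tilde\varepsilon Bx=\frac{\lambda_1-\sigma}{\rho-\sigma}\,(Ax-\rho Mx).$$
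Algorithm 1 thus produces the same iterates for both pencils.

For the new pencil the preconditioner equals the second matrix. So (15) applies, with $\tilde L=(\lambda_n-\lambda_1)/(\lambda_n-\sigma)$. The identity
$$1-\frac{\tilde\varepsilon}{\tilde L}=\frac{\lambda_1-\sigma}{\rho-\sigma}\cdot\frac{\lambda_n-\rho}{\lambda_n-\lambda_1}$$
gives (20).

If $x_1\in\operatorname{span}\{e_1,e_n\}$, then $\tilde\varepsilon_1=\tilde L\sin^2\varphi_1$ and $x_2$ is a multiple of $e_1$. Both sides of (20) then equal $1$.

For the remaining claims set $\sigma=0$, omit the second factors in (20), which are at least $1$, and use the monotonicity of $\rho(x_i)$. □

The Ritz value estimate in [12, Theorem 3.4] contains the factor $\lambda_n-\lambda_1$ and concerns the untruncated process. Estimate (21) is free of $\lambda_n$ and holds for all $j$. Together with (5), Theorem 4.3 bounds the whole convergence history of INVIT$(k)$.

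**Remark 4.4.** For $B=M$ and $B=A-\sigma M$ the iterates stay in the Krylov space of $M^{-1}A$ generated by $x_1$, and there $\lambda_1$ is simple. So (15), (20) and (21) also hold for a multiple $\lambda_1$, with $e_1$ the projection of $x_1$ onto its eigenspace.

### 4.3. Random initial vectors

**Corollary 4.5.** *Let $M=I$, let $x_1$ be a standard Gaussian vector, and let $0<\delta<1$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $j\geq1$ and all truncation rules:*
$$\rho(x_j)-\lambda_1\le\frac{\lambda_n-\lambda_1}{j}\,\log\frac{8n}{\delta^3}\qquad\text{if }B=I,$$
$$\log\frac{\rho(x_j)}{\lambda_1}\le\frac1j\,\log\frac{8\operatorname{tr}A}{\lambda_1\delta^3}\qquad\text{if }B=A.$$

**Proof.** Scale $B$ as in (1). Then $\cos^2\varphi_1=\xi^2/(x_1,Bx_1)$, where $\xi$ is standard normal. Each of the events $|\xi|\le\delta/2$ and $(x_1,Bx_1)\ge2\operatorname{tr}B/\delta$ has probability at most $\delta/2$. Outside them,
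$$\Lambda\le\log(8\operatorname{tr}B/\delta^3).$$
Now apply (15) and (21). □

The order $(\log n)/j$ is that of the power method in [11]. So LOPCG has a guarantee of the same order as the power method from a random start. We do not claim the faster order of the untruncated Lanczos process.

## 5. Approximate inverse preconditioning

We now drop compatibility and assume (2). Angles are measured in the $A$-inner product. By (9), the residual is an eigenvector of $P_x$ for the largest possible eigenvalue. As a consequence, an error in the search direction reduces $J$ only to second order.

**Theorem 5.1.** *Let $g=1-\lambda_1/\lambda_2$ and $\varphi_1<\pi/2$. Assume that (2) holds, with*
$$\gamma_j\le\tfrac15\sqrt g\,(1+g/2)^{(j-1)/2}\cos\varphi_1 \tag{22}$$
*for every $j$ with $\rho(x_j)\ge\lambda_2$. Then, for every truncation rule,*
$$\rho(x_j)<\lambda_2\qquad\text{for all }j>\frac{\Lambda}{\log(1+g/2)}.$$
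*From then on (5) applies. In particular $\rho(x_j)\to\lambda_1$ linearly if $\sup_j\gamma_j<1$.*

**Proof.** Choose coordinates with $A=I$. As in Theorem 4.3, we apply Section 3 to the pencil $(H,I)$ with $H=I-\lambda_1M$. Then
$$N=0,\qquad K_\varepsilon=H,\qquad \varepsilon_j=1-\lambda_1/\rho(x_j),\qquad gI\le H\le I\ \text{ on }E .$$

Suppose that $\rho(x_j)\ge\lambda_2$, that $(U_j,\varepsilon_j)$ is definite, and that $J_j\ge(1+g/2)^{j-1}\cos^2\varphi_1$. We show that $(U_{j+1},\varepsilon_{j+1})$ is definite and that
$$J_{j+1}\ge(1+g/2)J_j. \tag{23}$$
Since $J_{j+1}\le1$, the theorem then follows by induction.

We drop the index $j$ and normalize $x$. The assumptions and Lemma 3.1(b) give
$$g\le\varepsilon<1,\qquad 25\gamma^2\le gJ,\qquad J\le y^2\le 1.$$
Also $r=Hx-\varepsilon x\ne0$ by (6).

*The search direction.* By (2), the sine of the angle between $B^{-1}r$ and $r$ is at most $\gamma$. Let $u$ be the normalized projection of $B^{-1}r$ onto $U^\perp$. Since $r\perp U$, the projection does not increase the angle to $r$. Hence $V=U\oplus\operatorname{span}\{u\}$ with
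$$u=c\,\frac r{\|r\|}+f,\qquad f\perp U,\quad f\perp r,\quad \|f\|\le\gamma,\quad c\ge\sqrt{1-\gamma^2}\ge\sqrt{24/25}.$$

*Expansion.* Put $D=I-P_x$. By (9), $D\ge0$ and $Dr=0$. Let $\tau$ be the smallest eigenvalue of $P_x|_W$, where $W=U\cap x^\perp$; set $\tau=1$ if $W=\{0\}$. By (10), $\tau\ge J/y^2$. For $w\in W$,
$$
\begin{aligned}
(u+w,P_x(u+w))&=1+\|w\|^2-(f+w,D(f+w))\\
&\ge1+\|w\|^2-\big((f,Df)^{1/2}+\sqrt{1-\tau}\,\|w\|\big)^2\\
&\ge1-(f,Df)/\tau .
\end{aligned}
$$
Since $f\perp x$, we have $(e,f)^2\le(1-y^2)\|f\|^2$, and so $\|\Phi f\|^2\le\|f\|^2/y^2$. Therefore
$$(f,Df)=\varepsilon(\Phi f,H^{-1}\Phi f)-(\Phi f,x)^2\le\frac{\varepsilon\gamma^2}{g\,y^2}.$$
The minimum of $(u+w,P_x(u+w))$ over $w\in W$ is the Schur complement of $P_x|_W$ in $P_x|_{V\cap x^\perp}$. It is at least $1-\varepsilon\gamma^2/(gJ)\ge1-\varepsilon/25$. By Lemma 3.1(a), $(V,\varepsilon)$ is definite and
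$$J(V,\varepsilon)\ge(1-\varepsilon/25)\,J. \tag{24}$$

*Extraction.* Let $\varepsilon'=\varepsilon_{j+1}$, $\Delta=\varepsilon-\varepsilon'$ and $v=\Phi u\in V\cap E$. Then $0<q_\varepsilon(v,v)\le1$, and
$$q_{\varepsilon'}(v,v)-q_\varepsilon(v,v)=\Delta\,(v,H^{-1}v)\ge\frac{\Delta\,(v,x)^2}{\varepsilon}=\frac{\Delta\,(e,u)^2}{\varepsilon y^2}.$$
Inequality (19), with the upper bound $1$ in place of $L$, gives $\Delta\ge(u,Hx)^2=c^2\|r\|^2$.

Next, $\|r\|^2\le\|Hx\|^2\le\varepsilon$ and $\gamma\le\sqrt\varepsilon\,|y|/5$. With (6) we obtain
$$\frac{|(e,u)|\,\|r\|}{|y|}\ge c\,\varepsilon-\frac{\gamma\|r\|}{|y|}\ge\Big(c-\frac15\Big)\varepsilon .$$
Thus (11) yields
$$\frac{J(V,\varepsilon')}{J(V,\varepsilon)}\ge1+c^2\Big(c-\frac15\Big)^2\varepsilon\ge1+0.58\,\varepsilon. \tag{25}$$

*Truncation.* By Lemma 3.2(a), truncation preserves definiteness and does not decrease $J$. Finally,
$$(1-\varepsilon/25)(1+0.58\,\varepsilon)\ge1+\varepsilon/2\ge1+g/2 ,$$
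so (24) and (25) prove (23). □

Suppose that a multigrid cycle satisfies (2) with a fixed $\gamma<1$. Then $\nu$ cycles satisfy (2) with $\gamma^\nu$, and (22) holds as soon as
$$\nu\ge\frac{\Lambda+\log(25/g)}{2\log(1/\gamma)}.$$
For a mesh problem with a fixed gap $g$, a Gaussian start as in Corollary 4.5 has $\Lambda=O(\log n)$ with any fixed probability below one, provided that $\operatorname{tr}A/\lambda_1$ grows polynomially in $n$. LOPCG then gets below $\lambda_2$ in $O(\log n)$ steps with $O(\log n)$ cycles each. Afterwards one cycle per step suffices.

## 6. Misconvergence outside these classes

### 6.1. Fixed preconditioners

The second condition in (1) is already necessary for steepest descent.

**Proposition 6.1.** *Assume that the pencil has at least three distinct eigenvalues and that $Be_1$ is not a multiple of $Me_1$. Then there is an $x_1$ with $(e_1,Mx_1)\neq0$ for which preconditioned steepest descent has $\rho(x_j)\ge\lambda_2$ for all $j$.*

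**Proof.** Take $M=I$ and work on the unit sphere. If $x$ is not an eigenvector, then $(r,B^{-1}r)>0$. So $x$ is not a Ritz vector of the plane $\operatorname{span}\{x,B^{-1}r\}$. The smaller Ritz value is therefore simple, and its Ritz vector $F(x)$ can be normalized by $(x,F(x))>0$. The map $F$ is continuous at such $x$. At eigenvectors put $F(x)=x$.

The open sets
$$C_\pm=\{x:\ \rho(x)<\lambda_2,\ \pm(e_1,x)>0\}$$
are invariant under $F$, because $\rho$ decreases along the short arc from $x$ to $F(x)$. Hence the sets $O_\pm$ of initial vectors whose iterates enter $C_\pm$ are open and disjoint.

Suppose the assertion is false. Each open hemisphere $\pm(e_1,x)>0$ is connected, contains $\pm e_1$ and lies in $O_+\cup O_-$. So it lies in $O_\pm$. By openness, no point of the equator belongs to $O_+\cup O_-$. The equator is therefore invariant under $F$.

It follows that $(e_1,B^{-1}r)=0$ for the residual $r$ of every $x\perp e_1$. If $i,l\ge2$ and $\lambda_i\neq\lambda_l$, the residuals of the vectors in $\operatorname{span}\{e_i,e_l\}$ span this plane. So all these residuals together span $e_1^\perp$. Thus $B^{-1}e_1$ is a multiple of $e_1$, a contradiction. □

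### 6.2. Accurate preconditioners

For a fixed spectrum, the proportionality of $\gamma_1$ to $\cos\varphi_1$ in (22) cannot be relaxed. We adapt the idea of one-step convergence from [12, Section 4.2].

Use the coordinates of Section 5, and let $0<h_2<h_3$ be the eigenvalues of $H$ for $e_2$ and $e_3$. For small $\eta>0$ put
$$w=\eta e_1+\sqrt{1-\eta^2}\,e_3,\qquad x_1=(e_2+w)/\sqrt2,\qquad h=(1-\eta^2)h_3>h_2 .$$
Then $\cos\varphi_1=\eta/\sqrt2$.

Split the residual as $r=d+f$, with $d$ in the plane $\operatorname{span}\{e_2,w\}$ and $f$ orthogonal to it. One finds
$$\|d\|=\frac{h-h_2}2,\qquad \|f\|=\frac{h_3\eta\sqrt{1-\eta^2}}{\sqrt2},$$
and so
$$\gamma:=\frac{\|f\|}{\|r\|}\le\frac{2h_3}{h-h_2}\cos\varphi_1 .$$
Let $R$ be a reflection with $\gamma Rr=f$, and set $B^{-1}=I-\gamma R$. This preconditioner satisfies (2) and maps $r$ to $d$. Hence $V_1=\operatorname{span}\{e_2,w\}$, and every instance of Algorithm 1 stops at $e_2$ after one step.

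### 6.3. Block iterations

Let $M=I$, $\lambda_1<\dots<\lambda_5$, and $B=I$ or $B=A$. Start the block method LOBPCG with
$$x=e_2+e_3,\qquad x'=\eta e_1+e_4+e_5 .$$
For $\eta\ne0$ the projection of this block onto $\operatorname{span}\{e_1,e_2\}$ has full rank.

The first trial space is $\operatorname{span}\{e_2,e_3\}\oplus\operatorname{span}\{x',A^{\pm1}x'\}$, and the two summands lie in orthogonal invariant subspaces. As $\eta\to0$, the Ritz values of the second summand tend to $\lambda_4$ and $\lambda_5$. For small $\eta$ the method therefore returns $e_2,e_3$ and stops. Thus Theorem 4.1 has no direct block analogue.

## 7. Conclusion

Truncation destroys the Krylov structure of the Invert-Lanczos process, but it preserves the definiteness of the form $q_\varepsilon$ and cannot decrease the determinant $J$. With a compatible preconditioner, LOPCG, all higher $(k)$-schemes and the restarted Davidson iterations of Algorithm 1 therefore converge to the smallest eigenvalue from every initial vector that is not $M$-orthogonal to its eigenvector. The rate is explicit, needs no spectral gap and is the same for all truncation rules. Global convergence persists for approximate inverses whose accuracy satisfies (22).

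Two questions are left open. One is whether LOPCG converges to $\lambda_1$ from almost every initial vector for an arbitrary fixed preconditioner. The other is whether the factor $\sqrt g$ in (22) is needed.

## REFERENCES

1. K. Aishima. Global convergence of the restarted Lanczos method and Jacobi–Davidson method for symmetric eigenvalue problems. Report METR 2013-27, University of Tokyo, 2013.
2. F. Alimisis, D. Kressner, N. Shao, B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665.
3. C. Beattie. Harmonic Ritz and Lehmann bounds. *Electron. Trans. Numer. Anal.* 7 (1998), 18–39.
4. P. Benner, X. Liang. Convergence analysis of extended LOBPCG for computing extreme eigenvalues. arXiv:2004.14002.
5. R. Bhatia, C. Davis. A better bound on the variance. *Amer. Math. Monthly* 107 (2000), 353–357.
6. M. Crouzeix, B. Philippe, M. Sadkane. The Davidson method. *SIAM J. Sci. Comput.* 15 (1994), 62–76.
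7. M. R. Hestenes, W. Karush. A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix. *J. Res. Nat. Bur. Standards* 47 (1951), 45–61.
8. A. V. Knyazev. Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method. *SIAM J. Sci. Comput.* 23 (2001), 517–541.
9. A. V. Knyazev, K. Neymeyr. A geometric theory for preconditioned inverse iteration III: a short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra Appl.* 358 (2003), 95–114.
10. A. V. Knyazev, A. L. Skorokhodov. On exact estimates of the convergence rate of the steepest ascent method in the symmetric eigenvalue problem. *Linear Algebra Appl.* 154–156 (1991), 245–257.
11. J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13 (1992), 1094–1122.
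12. K. Neymeyr. On preconditioned eigensolvers and Invert-Lanczos processes. Manuscript, Universität Rostock, April 2008.
13. K. Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. arXiv:1108.2365.
14. E. E. Ovtchinnikov. Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I. *SIAM J. Numer. Anal.* 46 (2008), 2567–2592.
15. N. Shao, W. Chen, Z. Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786.
16. Z. Shen, X. Liang. Local convergence behavior of extended local optimal block preconditioned conjugate gradient method for computing eigenvalues of Hermitian matrices. arXiv:2505.08218.
17. D. C. Sorensen. Implicit application of polynomial filters in a $k$-step Arnoldi method. *SIAM J. Matrix Anal. Appl.* 13 (1992), 357–385.
18. A. Stathopoulos. Nearly optimal preconditioned methods for Hermitian eigenproblems under limited memory. Part I: seeking one eigenvalue. *SIAM J. Sci. Comput.* 29 (2007), 481–514.
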